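# A Direct Proof of the Characterization of Truthful Auctions for Automated Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertisers in automated bidding maximize a publicly known value subject to a private budget and a private return on investment (ROI) requirement. The main theorem of Xing et al. (2023) states that, once the other reports are fixed, the value functions of truthful auctions correspond bijectively to non-decreasing functions of the budget. We prove this theorem in three short steps from the definition of truthfulness, by reading the non-decreasing function as a price list. The proof covers all non-decreasing functions; those vanishing at zero, as in the original statement, correspond to auctions that give no value to a zero budget. It also closes a gap, since the original proof uses a local criterion that is not sufficient for truthfulness. We then give a short proof that the rank score auction of Xing et al. is truthful under the condition used in their analysis, namely that a truthful bidder ranks first for every item whose ROI threshold she meets. At ties, both this condition and truthfulness can fail. Rounding ROI reports and breaking ties by a fixed priority guarantees both.

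## 1 Introduction

Automated bidding has changed what advertisers report to online platforms. The platform estimates the value of each impression, and the advertiser supplies only a budget and an ROI requirement for her campaign. The resulting design problem has two private parameters, and both enter the utility as hard constraints.

Xing et al. [2023] showed that truthful auctions nevertheless have a one-dimensional description. We cite their results with the prefix X, following the numbering of the arXiv version. Their main theorem, Corollary X3.8, identifies each feasible cumulative value function with a non-decreasing function $g$. It comes at the end of seven theorems and a lemma. These treat the two constraints separately, combine them, fix the payments, pass to one-sided limits, and analyse the regions below and above a threshold curve.

In this work we bypass that chain with the classical taxation principle [Hammond, 1979; Rochet, 1985], which regards a truthful mechanism as a menu. We define $g(b)$ as *the largest value that any report obtains for a payment of at most $b$*. A bidder then buys the best point of the graph of $g$ that meets her constraints, and this is exactly the formula to be proved. The one point that needs care is that the largest value is attained. It is attained by a bidder with budget $b$ and a small ROI requirement.

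Our contributions are as follows.

- We prove the main theorem (Theorem 3.3) from the definitions. The proof, in Appendix A.3, uses no other result of this paper or of the literature.
- We recover the other characterization results of Xing et al. by short arguments. One of them needs correction: the conditions of Theorem X3.5 are necessary but not sufficient, and we give conditions that are both.
- We reprove the truthfulness of their auction (Theorem 4.1) with one chain of inequalities, in place of four piecewise formulas and five properties. As in their proof, the bidder must rank first for the items whose thresholds she meets. We show that this hypothesis cannot be dropped, and how to enforce it.

## 2 Preliminaries

We use the model of Xing et al. There are $n$ bidders and $m$ items, and bidder $i$ has public value $v_{i,j}>0$ for item $j$. Her private type $t=(B,R)\in[0,\infty)\times(0,\infty)$ consists of a budget and an ROI requirement. A mechanism maps reports to allocation probabilities $a_{i,j}$ and expected payments.

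Dominant-strategy truthfulness concerns one bidder at a time, so we fix $i$ and the reports of the others throughout. A report $t$ then produces a *cumulative value* $v(t)=\sum_j v_{i,j}a_{i,j}$ and a payment $p(t)$. We call $o(t)=(v(t),p(t))$ its *outcome*.

Type $(B,R)$ **accepts** an outcome $(x,q)$ if

$$0\le q\le B\qquad\text{and}\qquad Rq\le x .$$

Equivalently, the payment is within budget and the realized ROI $x/q$, taken as $+\infty$ when $q=0$, is at least $R$. The bidder's utility is $x$ if she accepts the outcome and $-\infty$ otherwise.

**Definition 2.1.** The pair $(v,p)$ is *truthful* if

- (IR) every type $t$ accepts $o(t)$, and
- (IC) $v(t')\le v(t)$ whenever $t$ accepts $o(t')$.

A function $v$ from types to $[0,\infty)$ is *feasible* if $(v,p)$ is truthful for some $p$.

An allocation rule admits truthful payments exactly when its value function is feasible for every bidder and every profile of other reports. As in Xing et al., feasibility refers to incentives and not to the supply of items.

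## 3 Characterization of Truthfulness

All proofs are in Appendix A. The two subsections below are logically independent, so a reader interested only in the main theorem can go to Section 3.2.

### 3.1 Conditions for Truthfulness

A report with a lower budget or a higher ROI requirement is always safe, so it must not bring more value. A report in the opposite direction may bring more value only by violating a true constraint. These one-coordinate requirements already suffice, which is the content of Theorems X3.1–X3.3.

**Theorem 3.1.** *A pair $(v,p)$ satisfying (IR) is truthful if and only if, for every type $(B,R)$, every $b\in[0,B)$ and every $r>R$:*

1. *$v(b,R)\le v(B,R)$ and $v(B,r)\le v(B,R)$;*
2. *if $v(b,R)<v(B,R)$, then $p(B,R)>b$;*
3. *if $v(B,r)<v(B,R)$, then $v(B,R)<r\,p(B,R)$.*

Higher payments only make misreports less attractive. We may therefore charge each type the most she accepts,

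$$\bar p(B,R)=\min\{B,\ v(B,R)/R\},$$

and eliminate payments from the conditions.

**Theorem 3.2.** *A function $v$ is feasible if and only if $(v,\bar p)$ is truthful. This holds if and only if, for every type $(B,R)$, every $b\in[0,B)$ and every $r>R$:*

1. *$v(b,R)\le v(B,R)$ and $v(B,r)\le v(B,R)$;*
2. *if $v(b,R)<v(B,R)$, then $v(B,R)>bR$;*
3. *if $v(B,r)<v(B,R)$, then $v(B,R)<Br$.*

Both theorems also hold, with the same proofs, when budgets and ROI requirements are restricted to arbitrary sets $\mathcal B$ and $\mathcal R$.

The first sentence of Theorem 3.2 is Theorem X3.4. Letting $b\uparrow B$ and $r\downarrow R$ gives the conditions of Theorem X3.5, which are monotonicity together with

$$
\begin{aligned}
v(B,R)>\lim_{b\uparrow B}v(b,R)&\ \Longrightarrow\ v(B,R)\ge BR,\\
v(B,R)>\lim_{r\downarrow R}v(B,r)&\ \Longrightarrow\ v(B,R)\le BR .
\end{aligned}\tag{1}
$$

Passing to the limit loses information. Example 1 in Appendix B is monotone and satisfies (1), yet it is not feasible. The original proof of Corollary X3.8 invokes the sufficiency of these conditions. The proof of our next theorem does not use them.

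### 3.2 Structures of Feasible Allocation Rules

Let $g:[0,\infty)\to[0,\infty)$ be non-decreasing. We regard $g$ as an offer of value $g(b)$ at each price $b$. Type $(B,R)$ accepts the offers whose prices lie in

$$S_g(B,R)=\{\,b\in[0,B] : Rb\le g(b)\,\}.$$

**Theorem 3.3 (Main theorem).** *For every non-decreasing $g:[0,\infty)\to[0,\infty)$ and every type $(B,R)$, the set $S_g(B,R)$ has a largest element. The map $g\mapsto v_g$ given by*

$$v_g(B,R)=g\big(\max S_g(B,R)\big)\tag{2}$$

*is a bijection from the non-decreasing functions onto the feasible cumulative value functions. It maps the functions with $g(0)=0$ onto the feasible functions that vanish at budget zero.*

Formula (2) is the formula of Corollary X3.8. If $R\le g(B)/B$, it gives $g(B)$. Otherwise it gives $g$ at the supremum of the budgets $b\in(0,B]$ with $R\le g(b)/b$, where $\sup\varnothing=0$.

That corollary requires $g(0)=0$, and so tacitly assumes that a zero budget receives zero value. Without this assumption one needs $g(0)>0$ as well, since giving an item away for free is truthful. Theorem 3.3 covers both cases.

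The threshold structure in Theorems X3.6 and X3.7 can now be read off from (2). For $B>0$, let $\operatorname{thr}(B)=\sup\{R: v(B,R)\ge BR\}$, again with $\sup\varnothing=0$.

**Corollary 3.4.** *Let $v=v_g$ and $B>0$. Then $\operatorname{thr}(B)=g(B)/B$. If $R\le\operatorname{thr}(B)$, then $v(B,R)=B\operatorname{thr}(B)$. If $R>\operatorname{thr}(B)$, then $v(b,R)=v(B,R)$ for all $b<B$ close enough to $B$.*

## 4 Truthful Auction Design

We turn to the auction of Xing et al., which is specified by non-increasing rank score functions $f_{i,j}$. Each item $j$ is provisionally assigned to a bidder with the highest virtual bid $v_{i,j}f_{i,j}(R_i)$.

For our fixed bidder, let $A(t)$ be the set of items provisionally assigned to her when she reports $t$. The *ROI threshold* of item $j$ is

$$r_j=\sup\{R : j\in A(B,R)\text{ for some }B\}\in[0,\infty].$$

Let $c_j$ be the highest competing virtual bid. If $f_{i,j}$ is strictly decreasing and takes the value $c_j/v_{i,j}$, then $r_j=f_{i,j}^{-1}(c_j/v_{i,j})$, the expression used by Xing et al. For $r>0$, put

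$$W_t(r)=\sum_{j\in A(t),\ r_j\ge r}v_{i,j}.$$

**Algorithm 1** (Xing et al.). On report $t=(B,R)$, the bidder receives and pays nothing if $B=0$ or $A(t)=\varnothing$. Otherwise:

1. Let the *critical ROI* $R^c$ be the largest $r>0$ with $W_t(r)\ge Br$.
2. From the items of $A(t)$ with $r_j=R^c$, remove fractions of total value $W_t(R^c)-BR^c$.
3. If $R\le R^c$, remove all items with $r_j<R^c$.
4. Allocate what remains, of value $x$ say, and charge $\min\{B,x/R\}$.

We have made explicit the two degenerate cases, in which no critical ROI exists. We have also corrected a misprint. With $d=W_t(R^c)/R^c-B$, the original pseudocode removes value $d/R^c$. Its accompanying text requires the remaining value to be $BR^c$, so the amount must be $dR^c$, as in step 2.

By the definition of the thresholds,

$$A(B,R)\subseteq\{j: r_j\ge R\}.\tag{3}$$

Call a report *regular* if equality holds in (3). The proof of Theorem X4.1 treats these two sets as equal for every report. We need equality only for the truthful one.

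**Theorem 4.1.** *Algorithm 1 satisfies (IR) and allocates each item at most once. If a bidder's true type $(B,R)$ is a regular report, then no report, regular or not, gives her higher utility. The true type is regular in each of the following cases:*

*(a) her rank scores are left-continuous at $R$, and she loses no tie when reporting truthfully;*

*(b) ties are broken by a fixed priority order, and $R$ is not one of the $m$ numbers $r_j$;*

*(c) ties are broken by a fixed priority order, and $f_{i,j}(R)=h_{i,j}(\delta\lceil R/\delta\rceil)$ for non-increasing functions $h_{i,j}$ and some $\delta>0$.*

*In particular, if (c) holds for all bidders, the auction is truthful at every profile.*

The proof rests on one bound. An outcome with realized ROI $s$ is never worth more than the items whose thresholds are at least $s$. A regular truthful report obtains the most that this bound and the bidder's constraints allow.

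Theorem X4.1 is stated without a regularity hypothesis, and its proof allows arbitrary tie-breaking. That unrestricted statement is false: in Example 2 of Appendix B, every tie-breaking rule leaves a profitable misreport.

## 5 Related Work

The model, the characterization, formula (2), the maximum payment rule and Algorithm 1 are all due to Xing et al. [2023]. The survey of Aggarwal et al. [2024] discusses their results, and we know of no other proof of them. Balseiro et al. [2022] studied optimal mechanisms for value maximizers with public budgets and private ROI requirements. With both constraints private, Lu et al. [2023] and Liu et al. [2026] designed truthful mechanisms with revenue guarantees.

Our method is the taxation principle [Hammond, 1979; Rochet, 1985], which we use as an idea and not as a cited theorem. Wilkens et al. [2016] characterized truthful mechanisms for value maximizers with a single private parameter, and used the principle to analyse the generalized second-price auction. They also observed that ties obstruct exact truthfulness on continuous bid spaces, and that discrete bids avoid the problem. Cases (b) and (c) of Theorem 4.1 apply those observations to Algorithm 1.

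Zhuang et al. [2026] consider quasi-linear bidders with private values and ROI constraints. Under a continuity assumption, they express a truthful allocation as the best affordable choice in a one-parameter family, which resembles (2). They also study pricing functions and repair a similar failure at ties. Their bidders have a different utility and no budgets, and their argument for payments uses the envelope theorem.

## 6 Conclusion

The non-decreasing function in the characterization of Xing et al. is the price list that the auction offers to a bidder. Defining it in this way proves the characterization directly and avoids a local criterion that is not sufficient. A similar comparison of outcomes shows that no bidder whose truthful report is regular can gain by misreporting in the rank score auction. With rounded ROI reports and fixed priorities, this covers every type.

## References

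- G. Aggarwal et al. Auto-bidding and auctions in online advertising: A survey. arXiv:2408.07685, 2024.
- S. Balseiro, Y. Deng, J. Mao, V. Mirrokni and S. Zuo. Optimal mechanisms for value maximizers with budget constraints via target clipping. In *EC*, 2022.
- P. J. Hammond. Straightforward individual incentive compatibility in large economies. *Review of Economic Studies*, 46(2), 1979.
- X. Liu, W. Shen and Z. Wang. Mechanism design via market clearing-prices for value maximizers under budget and RoS constraints. arXiv:2602.19085, 2026.
- P. Lu, C. Xu and R. Zhang. Auction design for value maximizers with budget and return-on-spend constraints. arXiv:2307.04302, 2023.
- J.-C. Rochet. The taxation principle and multi-time Hamilton–Jacobi equations. *Journal of Mathematical Economics*, 14(2), 1985.
- C. A. Wilkens, R. Cavallo, R. Niazadeh and S. Taggart. Mechanism design for value maximizers. arXiv:1607.04362, 2016.
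- Y. Xing, Z. Zhang, Z. Zheng, C. Yu, J. Xu, F. Wu and G. Chen. Truthful auctions for automated bidding in online advertising. In *IJCAI*, pages 2915–2922, 2023. arXiv:2301.13020.
- Z. Zhuang, Q. Yu, Y. Wang, K. Wang and Z. Wang. Auction design with ROI-constrained bidders: Truthfulness and revenue maximization. arXiv:2609.16522, 2026.

## A Detailed Proofs for Results

### A.1 Proof of Theorem 3.1

By (IR), type $(B,R)$ accepts $o(b,R)$ and $o(B,r)$. In the other direction, $(b,R)$ accepts $o(B,R)$ exactly when $p(B,R)\le b$, and $(B,r)$ accepts it exactly when $r\,p(B,R)\le v(B,R)$. So conditions 1–3 say precisely that (IC) holds for pairs of types sharing a coordinate.

Assume this, and let $t=(B,R)$ accept $o(t')$, where $t'=(B',R')$. Both $t$ and $t'$ accept $o(t')$, so the mixed types $t_1=(B,R')$ and $t_2=(B',R)$ accept it too. Hence $v(t_1)\ge v(t')$ and $v(t_2)\ge v(t')$. If $t$ accepts $o(t_1)$ or $o(t_2)$, we conclude that $v(t)\ge v(t')$.

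Suppose it accepts neither. Then $o(t_1)$ violates the ROI requirement of $t$, so $R'<R$ and $v(t_1)<R\,p(t_1)\le RB$. Also $o(t_2)$ violates the budget of $t$, so $v(t_2)\ge R\,p(t_2)>RB$. Since $R'<R$, type $t'$ accepts $o(t_2)$. This gives the contradiction

$$v(t')\ge v(t_2)>RB>v(t_1)\ge v(t').\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

The pair $(v,\bar p)$ satisfies (IR), and any $p$ satisfying (IR) has $0\le p\le\bar p$. Raising $p$ to $\bar p$ can only shrink the set of types accepting each outcome, so it preserves (IC). This proves the first claim.

Now apply Theorem 3.1 to $(v,\bar p)$, and write $x=v(B,R)$. Since $b<B$, the inequality $\min\{B,x/R\}>b$ is equivalent to $x>bR$. In condition 3 we have $x>0$ and $r>R$, so $x<r\min\{B,x/R\}$ is equivalent to $x<Br$. $\blacksquare$

### A.3 Proof of Theorem 3.3

**Every $g$ gives a feasible function.** The set $S=S_g(B,R)$ contains $0$. Let $\beta=\sup S$. For each $b\in S$ we have $g(\beta)\ge g(b)\ge Rb$. Hence $g(\beta)\ge R\beta$, and so $\beta\in S$.

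Give type $(B,R)$ the outcome $(g(\beta),\beta)$, which she accepts. Any other report leads to an outcome of the form $(g(b),b)$. If she accepts it, then $b\in S$, so $g(b)\le g(\beta)$. Thus $v_g$ is feasible.

**Every feasible function arises.** Let $(v,p)$ be truthful, and define

$$g(b)=\max\{v(t):p(t)\le b\}.$$

We check that the maximum exists. The set is non-empty, because types with budget $b$ pay at most $b$. If it is not $\{0\}$, choose $x>0$ in it and $\rho>0$ with $\rho b\le x$. Type $(b,\rho)$ accepts every outcome with payment at most $b$ and value at least $x$. By (IC), $v(b,\rho)$ bounds the set from above, and by (IR) it belongs to the set. So $g$ is well defined, and it is clearly non-decreasing.

Fix $t=(B,R)$ and let $\beta=\max S_g(B,R)$. The number $b=p(t)$ satisfies $0\le b\le B$ and $Rb\le v(t)\le g(b)$. Hence $b\le\beta$, and $v(t)\le g(b)\le g(\beta)$. Conversely, some report obtains value $g(\beta)$ for a payment of at most $\beta$. Type $t$ accepts this outcome, because $\beta\le B$ and $R\beta\le g(\beta)$. Hence $v(t)\ge g(\beta)$. Therefore $v=v_g$.

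**The function $g$ is unique.** We always have $0\le v_g(b,R)\le g(b)$. If $g(b)>0$, then $v_g(b,R)=g(b)$ for every $R$ small enough that $Rb\le g(b)$. So in all cases $g(b)=\max_R v_g(b,R)$, and $v_g$ determines $g$.

The last claim of the theorem holds because $v_g(0,R)=g(0)$. $\blacksquare$

### A.4 Proof of Corollary 3.4

Let $\beta=\max S_g(B,R)$. If $R\le g(B)/B$, then $\beta=B$, so $v(B,R)=g(B)\ge BR$. If $R>g(B)/B$, then $v(B,R)\le g(B)<BR$ and $\beta<B$. In that case $\max S_g(b,R)=\beta$ for all $b\in[\beta,B]$. The three claims follow. $\blacksquare$

### A.5 Proof of Theorem 4.1

Step 4 ensures (IR), and an item can go only to its provisional winner.

**The value received is $BR^c$.** Let $B>0$ and $A(t)\ne\varnothing$. The function $W_t$ is non-increasing and left-continuous, and by (3) it is a positive constant on $(0,R]$. So $R^c$ exists. For $r>R^c$ we have $W_t(r)<Br$. Letting $r\downarrow R^c$ shows that the items of $A(t)$ with $r_j>R^c$ are worth at most $BR^c$. Step 2 is therefore possible, and it leaves value exactly $BR^c$ in the items with $r_j\ge R^c$. By (3), $A(t)$ has other items only if $R<R^c$, and then step 3 removes them. Thus $v(t)=BR^c$.

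**No misreport is profitable.** Let $W(s)=\sum_{j:\,r_j\ge s}v_{i,j}$, which is non-increasing in $s$. By (3), every report $t=(B,R)$ satisfies $W_t(r)\le W(\max\{R,r\})$, with equality if $t$ is regular.

Let a regular type $t=(B,R)$ accept the outcome $(x,q)$ of a report $t'=(B',R')$. We may assume $x>0$. Let $\rho$ be the critical ROI of $t'$. Then $x=B'\rho$ and $q=\min\{B',x/R'\}>0$, so $x/q=\max\{R',\rho\}$. Acceptance gives $B\ge q>0$ and $x/q\ge\max\{R,x/B\}$. Consequently,

$$x\ \le\ W_{t'}(\rho)\ \le\ W(x/q)\ \le\ W(\max\{R,x/B\})\ =\ W_t(x/B).$$

So $A(t)\ne\varnothing$, and $r=x/B$ satisfies the inequality in step 1 for $t$. Hence $R^c\ge x/B$, and $v(t)=BR^c\ge x$.

**Regularity.** In case (a), let $r_j\ge R$. For every $r<R$, the bidder wins $j$ with some ROI report above $r$, so $v_{i,j}f_{i,j}(r)\ge c_j$. Left-continuity gives $v_{i,j}f_{i,j}(R)\ge c_j$. Since she loses no tie, $j\in A(t)$.

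Under a fixed priority order, winning $j$ depends only on the reported ROI and persists when that report is lowered. So she wins $j$ whenever $R<r_j$, which proves (b). In case (c), the set of ROI reports that win $j$ is moreover a union of intervals $((k-1)\delta,k\delta]$. It therefore contains $r_j$ whenever $0<r_j<\infty$. $\blacksquare$

## B Counterexamples

### B.1 Insufficiency of the Limit Conditions

**Example 1.** A single bidder receives one item of value $1$ exactly when her reported budget exceeds $1$. This value function is monotone, left-continuous in $B$ and constant in $R$, so it satisfies (1) vacuously. Under any payment rule satisfying (IR), type $(2,2)$ receives value $1$ and pays at most $1/2$. Type $(1,2)$ receives nothing and accepts that outcome. Hence the function is not feasible.

### B.2 Non-Truthfulness at Ties

**Example 2.** Two bidders have value $1$ for a single item, type $(1,1)$ and rank score $e^{-R}$. However the tie is resolved, one of them receives expected value at most $1/2$ under truthful reports. Suppose she reports $(1,1/2)$ instead. She then ranks first, and both her threshold and her critical ROI equal $1$. Algorithm 1 gives her the whole item and charges $\min\{1,2\}=1$. Her true type accepts this outcome, so the misreport is profitable.
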